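# Counterfactual Fairness without Observing the Sensitive Attribute: Identification and Consistent Estimation for Bi-Lipschitz Mechanisms with Rough Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual fairness requires that a prediction would not change had the individual belonged to another group. We show that, for a standard family of irregular noise laws, it can be achieved without ever observing the groups. We consider finitely many hidden groups whose features, in any dimension $q$, are unknown bi-Lipschitz images of the covariates and a shared noise vector. The mechanisms must differ for almost every individual. Group membership may depend on the noise arbitrarily, subject to strict overlap. The noise law is drawn from an absolutely continuous multiplicative cascade with nonincreasing amplitudes $\sigma_k$.

If $\sum_k\sigma_k=\infty$, which covers the usual Pólya tree with parameters $ck^2$, then almost surely the unlabelled feature distribution determines the number of groups and all sets of mutually counterfactual feature vectors. If $\sum_k\sigma_k<\infty$, these sets are not identified even with labels. In the first case, given a bound on the regularity constants, we construct a computationally inefficient estimator whose predictor is asymptotically fair for every individual and asymptotically as accurate as the best fair Lipschitz predictor. If $k\sigma_k\to\infty$, it recovers all but a vanishing share of the sets at nearly the precision $n^{-1/q}$, which cannot be beaten even by observing the counterfactuals.

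## 1 Introduction

Counterfactual fairness [13] compares the prediction for an individual with the prediction that the same individual would receive in another group. The comparison involves features that are never observed. Any guarantee must therefore explain how the data determine them.

Ma et al. [15] propose an end-to-end approach, GCFN. A generator completes each record with counterfactual mediators, and a predictor is then regularized to agree across the completed record. The predictor does not use the sensitive attribute, but the generator needs it for every training record. Their identification result also assumes unconfoundedness and a scalar mediator. In higher dimensions they point to a continuum of solutions.

In many applications the sensitive attribute is not recorded [12]. We therefore ask: *can counterfactual fairness be guaranteed from the pooled, unlabelled data alone?* The pooled distribution is a mixture of an unknown number of unknown deformations of an unknown law, with unknown weights and overlapping supports.

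We show that the answer depends on the roughness of the noise. A high peak of the noise density reappears once in every group. If the noise fluctuates enough across scales, then every region contains peaks that no finite family of wrong generators can account for. The true counterfactuals are then the only way to explain the repetitions.

Our **main contributions** concern bi-Lipschitz models with distinct groups, strict overlap and cascade noise, as defined in Section 3. (1) We prove a sharp roughness threshold for identifying counterfactuals from unlabelled data, in every dimension and under hidden confounding. (2) Above the threshold, and given a bound on the regularity constants, we obtain consistent end-to-end estimation of a fair predictor. (3) For slightly rougher noise, we show that missing labels cost nothing in the exponent of the estimation rate, for all but a vanishing share of individuals.

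| | Attribute observed | Mediator dimension | Source of identification |
|---|---|---|---|
| GCFN [15] | required | 1 | monotone mechanism, up to a reflection |
| Optimal transport [20] | required | any | transport mechanism and fixed noise law |
| Auxiliary variables [4, 18] | required | any | noise law varies with observed covariates |
| This paper | not required | any | rough noise |

*Table 1: Approaches to identifying counterfactual mediators.*

## 2 Related work

**Counterfactual identifiability:** Multivariate counterfactuals are not identified in general [19]. Adversarial objectives that guess the factual entry of a record identify the marginals but not their coupling [21]. Positive results use triangular mechanisms [22], optimal transport [20], or instruments and auxiliary variables [4, 18]. Counterfactuals are then computed from an observed treatment.

**Fairness without demographics:** Existing methods control the risk of the worst-off subgroup [10] or infer a proxy for the attribute [9]. Even group disparities are generally only partially identified from proxies [12].

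**Nonparametric mixtures:** Classical identification results assume conditionally independent coordinates [1] or translates of one symmetric density [11]. In our setting, the components are related by arbitrary bi-Lipschitz maps and reweighted by arbitrary functions bounded above and below.

**Irregular densities:** The closest idea is due to Barin-Pacela et al. [2], who use discontinuities of a latent density as landmarks to identify quantized factors. Multiscale densities are known to obstruct bi-Lipschitz maps with prescribed Jacobian [5, 8, 17]. Those densities are bounded above and below, so the obstruction disappears under the reweighting that we allow. Our proof borrows three tools: Lipschitz maps are nearly flat at most scales [7]; recursive arguments from fractal percolation [6]; and Blackwell's reduction of vector payoffs to scalar ones [3].

**Research gap:** We know of no published result that identifies counterfactuals of general bi-Lipschitz mechanisms when the attribute is never observed.

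## 3 Problem setup

**Notation:** We write $|E|$ for Lebesgue measure and $B(y,r)$ for a closed ball. A *level-$k$ cube* is a half-open dyadic cube of side $2^{-k}$, and $c_P$ is the centre of a cube $P$. A map is $L$-bi-Lipschitz if it changes distances by factors in $[1/L,L]$. Throughout, $L\ge2$ is an integer.

The variables are covariates $X\in[0,1]^{d_X}$ with $d_X\ge0$, a sensitive attribute $A\in\{1,\dots,K\}$, noise $U\in[0,1]^d$, mediators $M\in\mathbb R^d$ and a target $Y\in[0,1]$. The potential mediators are $M_a=f_a(X,U)$, and $M=M_A$. Put $q=d_X+d$ and $F_a(x,u)=(x,f_a(x,u))$. **We observe only $Z=(X,M)$ and $Y$.** The law of $Z$ is $\nu$.

**Regular models:** A mechanism $F=(F_1,\dots,F_K)$ of this form is *$L$-regular* if $K\le L$ and the following hold.

1. *Invertibility:* each $F_a$ is an $L$-bi-Lipschitz bijection of $\mathbb R^q$.
2. *Distinct groups:* $|\{z\in[0,1]^q:|F_a(z)-F_{a'}(z)|\le t\}|\le Lt^{1/L}$ for all $a\ne a'$ and $t>0$.

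Let $\mu$ be a probability measure on $[0,1]^d$, and let $\lambda$ be the product of Lebesgue measure on $[0,1]^{d_X}$ with $\mu$. An *$L$-regular model with noise $\mu$* has an $L$-regular mechanism and also satisfies:

3. *Strict overlap:* $\mathbb P(A=a,(X,U)\in dz)=w_a(z)\lambda(dz)$, with measurable $w_a$ taking values in $[1/L,L]$.

A model is *regular* if it is $L$-regular for some $L$. The weights may depend on $u$, so hidden confounding is allowed. The supports of the groups may overlap.

**Cascade noise:** Attach a random variable $\xi_P$ to every cube $P\subset[0,1)^d$ of level at least 1. Write $\xi_k(u)=\xi_P$ for the level-$k$ cube containing $u$. We assume, for a constant $\kappa$:

- The families $(\xi_P:P\text{ a child of }Q)$ are independent across $Q$, and each sums to zero.
- $\mathbb E\xi_P=0$, $\mathbb E\xi_P^2=1$ and $\mathbb E\exp(\xi_P^2/\kappa)\le2$.
- The amplitudes satisfy $\sigma_1\ge\sigma_2\ge\dots>0$, $\sum\sigma_k^2<\infty$ and $1+\sigma_k\xi_k>0$.

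The *cascade* $\mu$ has density $\rho=\lim_N\rho_N$, where $\rho_N=\prod_{k\le N}(1+\sigma_k\xi_k)$. It is drawn once and is unknown to the analyst.

The main example is the Pólya tree [14], which splits mass among level-$k$ children in $\mathrm{Dirichlet}(\alpha_k,\dots,\alpha_k)$ proportions. Here $\sigma_k^2=(2^d-1)/(2^d\alpha_k+1)$. The tail condition holds because $\mathrm{Beta}(a,b)$ is sub-Gaussian with variance proxy $1/(4(a+b+1))$ [16]. Thus every nondecreasing sequence with $\sum1/\alpha_k<\infty$ is covered. The usual choice $\alpha_k=ck^2$ has $\sum\sigma_k=\infty$.

**Objective:** The *counterfactual profile* of an individual $z=(x,u)$ is the unordered tuple $O_F(z)=\{F_1(z),\dots,F_K(z)\}$. The distance between two tuples is the largest displacement under their best matching. Our target is the compact set
$$\mathcal O(F)=\{O_F(z):z\in[0,1]^q\}.$$
It determines the worst-case unfairness of a continuous predictor $h(x,m)$,
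$$\mathcal R(h,F)=\max_{z\in[0,1]^q}\ \max_{a,a'}|h(F_a(z))-h(F_{a'}(z))|.$$
A cascade has full support, so $h$ is counterfactually fair exactly when $\mathcal R(h,F)=0$. The mean-square fairness metric of [15] is at most $\mathcal R(h,F)^2$.

## 4 Counterfactual matching without labels

**Overview:** We keep the two steps of [15]. Step 1 learns a generator, and Step 2 trains a predictor that agrees on the generated profiles. The inputs are $n$ independent observations $(Z_i,Y_i)$, the constant $L$, a radius $r=n^{-\gamma/q}$ with $\gamma\in(0,1)$, and a precision $\varepsilon=\varepsilon_n$.

### 4.1 Step 1: Generating counterfactual profiles

Without labels, the factual entry of a completed record can still give itself away by lying in a much more crowded region than its counterfactuals. We reject generators for which this happens.

Let $\hat\nu$ be the empirical law of the $Z_i$, and put $\Lambda=4L^3$. An $L$-regular mechanism $G$ is *accepted* if, for every $i$, some $z'\in[0,1]^q$ satisfies
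$$\min_b|G_b(z')-Z_i|\le r,\qquad \hat\nu\big(B(Z_i,r)\big)\le\Lambda\min_b\hat\nu\big(B(G_b(z'),\Lambda r)\big).\tag{1}$$
Let $\hat K$ be the largest number of groups of an accepted mechanism, and let $\mathcal G$ be the set of accepted mechanisms with $\hat K$ groups.

An accepted mechanism may contain superfluous profiles. To remove them, define
$$\operatorname{miss}_\varepsilon(G,G')=\big|\{z\in[0,1]^q:\operatorname{dist}(O_G(z),\mathcal O(G'))>\varepsilon\}\big|.$$
Choose $\hat G\in\mathcal G$ to minimize $\sup_{G'\in\mathcal G}\operatorname{miss}_\varepsilon(\hat G,G')$ to within $1/n$. Call the attained value $\hat v$.

### 4.2 Step 2: Counterfactually fair prediction

Let $\mathcal H$ be the class of $L$-Lipschitz functions $\mathbb R^q\to[0,1]$. Fix a tolerance $\tau\ge0$, and put $\hat\varepsilon=\varepsilon+L\sqrt q\,\hat v^{1/q}$. The predictor $\hat h$ minimizes the empirical squared error over $\mathcal H$, subject to
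$$\mathcal R(h,\hat G)\le\tau+2L\hat\varepsilon .$$

### 4.3 Theoretical results

**Theorem 1 (Sharp threshold for identification without labels).** *For almost every cascade $\mu$, the following holds for every regular model with noise $\mu$, mechanism $F$ and $K$ groups.*

1. *Suppose $\sum\sigma_k=\infty$. Consider any regular model, with any noise law, mechanism $G$ and $K'$ groups, that has the same law of $(X,M)$. Then $K'\le K$. If $K'=K$, then $\mathcal O(F)\subseteq\mathcal O(G)$.*
2. *Suppose $\sum\sigma_k<\infty$ and $K\ge2$. Then some regular model with noise $\mu$ has the same law of $(X,A,M)$ but a different set of profiles.*

*Proof.* See Appendix C.

In case 1, $K$ is the largest number of groups that can explain $\nu$, and $\mathcal O(F)$ is the intersection of the profile sets of all such explanations. Both are therefore functions of $\nu$. If the competing noise law also satisfies case 1, symmetry gives $K'=K$ and $\mathcal O(G)=\mathcal O(F)$.

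**Theorem 2 (Consistent estimation and its rate).** *Suppose $\varepsilon_n\to0$ and, for some $\delta>0$,*
$$\sum_{(1+\delta)\log_2(1/\varepsilon_n)<k\le\log_2(1/r)}\sigma_k\longrightarrow\infty.\tag{2}$$

1. *For almost every cascade $\mu$, there are numbers $v_n\to0$ such that, with probability tending to one uniformly over $L$-regular models with noise $\mu$,*
$$\hat K=K,\qquad \operatorname{miss}_{\varepsilon_n}(F,\hat G)\le v_n,\qquad \operatorname{miss}_{\varepsilon_n}(\hat G,F)\le\hat v\le v_n.$$
*On this event, the Hausdorff distance between $\mathcal O(\hat G)$ and $\mathcal O(F)$ is at most $\varepsilon_n+L\sqrt q\,v_n^{1/q}$.*
2. *Let $\varepsilon_n'=o(n^{-1/q})$ and $K=2$. Let $\tilde G$ be any estimator with values in the $L$-regular two-group mechanisms. It may know $\mu$ and observe $A$ and both potential mediators of every sampled individual. Then the supremum of $\mathbb E\operatorname{miss}_{\varepsilon'_n}(F,\tilde G)$ over $L$-regular models with noise $\mu$ is at least $1/2-o(1)$.*

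*Proof.* See Appendix C.

**Remark 1.** Condition (2) can be met whenever $\sum\sigma_k=\infty$. For $\alpha_k=ck^2$, it holds when $\log(1/\varepsilon_n)=o(\log n)$. If $k\sigma_k\to\infty$, as for $\alpha_k=k^s$ with $1<s<2$, it holds with $\varepsilon_n=n^{-\gamma'/q}$ for any $0<\gamma'<\gamma<1$. By part 2, the limiting exponent $1/q$ is optimal. The density of $(X,U)$ is at most $L^2\rho$, so a vanishing volume is also a vanishing share of the population.

**Corollary 1 (End-to-end fairness).** *Under the assumptions of Theorem 2(1), for each such model,*
$$\mathcal R(\hat h,F)\le\tau+o_{\mathbb P}(1),\qquad \operatorname{Risk}(\hat h)\le\min_{h\in\mathcal H:\ \mathcal R(h,F)\le\tau}\operatorname{Risk}(h)+o_{\mathbb P}(1),$$
*where $\operatorname{Risk}(h)=\mathbb E(Y-h(Z))^2$ for a fresh observation.*

*Proof.* See Appendix C.

These results rest on a geometric fact: finitely many deformed copies of other parts of a cascade cannot cover its peaks. Put
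$$\Sigma(\ell,N)=\sum_{\ell+\lceil2\log_2\ell\rceil<k\le N}\sigma_k .$$

**Theorem 3 (No domination by finitely many copies).** *For almost every cascade $\mu$ and every $L$, there is a constant $C$ with the following property. Let $\ell\ge C$ and $\Sigma(\ell,N)>0$. Let $\phi_1,\dots,\phi_L:[0,1]^d\to\mathbb R^d$ be $L$-bi-Lipschitz. Apart from cubes of total volume at most $C/\Sigma(\ell,N)$, every level-$\ell$ cube $Q\subset[0,1)^d$ contains a level-$N$ cube $P$ with*
$$\mu(P)>L\sum_{j:\ |\phi_j(c_Q)-c_Q|\ge C2^{-\ell}}\mu\big(B(\phi_j(c_P),L2^{-N})\big).\tag{3}$$

*Proof.* See Appendix B.

The difficulty is that the maps are chosen after the cascade is drawn, and they can adapt to it at every scale. We show that, within a bounded number of scales, the source still gains a lead over any weighted average of the copies. A recursion then turns this into a linearly growing lead over all copies at once.

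## 5 Discussion

**Flexibility:** The results need no monotonicity, causal order among mediators, instrument or proxy. The noise law only has to agree with a cascade up to a factor bounded above and below, since the weights absorb that factor.

**Limitations:** Roughness is essential. The proof of Theorem 1(2) applies to every noise density bounded above and below. We recover the set of profiles, but we do not recover which group a given record belongs to or what the groups mean socially. The estimator is not computationally efficient, the constants are large, and our bound on $v_n$ decays slowly. We make no claim about practical sample sizes and report no experiments.

**Broader impact:** Missing demographic data need not rule out an individual-level fairness guarantee. For the same reason, deleting a sensitive attribute need not conceal how it acts on the remaining features.

# Supplementary Materials

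## A Mathematical background

**Standard facts:**

- *Burkholder:* martingale differences satisfy $\|\sum d_i\|_4\le C(\sum\|d_i\|_4^2)^{1/2}$.
- *Hardy:* $\sum_k(k^{-1}\sum_{i\le k}x_i)^2\le4\sum_ix_i^2$.
- *Sub-Gaussian sums:* if the $X_i$ are independent and centred with $\mathbb E\exp(X_i^2/s_i^2)\le2$, then $\mathbb P(|\sum X_i|>t)\le2\exp(-ct^2/\sum s_i^2)$.
- *Covering:* a ball of radius $R$ in dimension $D$ is covered by $(3R/t)^D$ balls of radius $t\le R$.

**Extension of the cascade:** We extend $\xi_k$ and $\rho_N$ to $\mathbb R^d$ by independent copies on the other unit cubes. The measure $\mu$ stays supported on $[0,1]^d$. By Fubini's theorem, almost sure conclusions about $\mu$ do not depend on this extension. Put $W_N=\sum_{k\le N}\sigma_k\xi_k$. As functions of $u$, the $\xi_k$ are martingale differences for the dyadic filtration.

**Lemma 1 (Size of a cascade).** *Almost surely, $\rho_N$ converges in $L^2([0,1]^d)$. Moreover, for each finite union $\Omega$ of unit cubes there is a random $C$ such that, for all $N$,*
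$$\sup_\Omega|\log\rho_N-W_N|\le C,\qquad \sup_\Omega|W_N|\le C\sum_{k\le N}\sigma_k,\qquad \int_\Omega W_N^2\le C.$$

*Proof.* The integrals $\int\rho_N^2$ and $\int W_N^2$ are nondecreasing in $N$. Per unit cube, their expectations are at most $\prod(1+\sigma_k^2)$ and $\sum\sigma_k^2$. So both are almost surely bounded, and the martingale $\rho_N$ converges in $L^2$.

For fixed $u$, we have $\mathbb P(\sum_{i\le k}\xi_i(u)^2>tk)\le2^ke^{-tk/\kappa}$. Take $t$ large, sum over level-$k$ cubes and apply Borel–Cantelli. This gives $\sum_{i\le k}\xi_i^2\le Ck$ on $\Omega$ for all $k$, and hence $\sum_{i\le k}|\xi_i|\le Ck$. Summation by parts yields the bound on $|W_N|$, and also $\sum\sigma_k^2\xi_k^2\le C$.

Finally, $|\sigma_k\xi_k|\le C\sigma_k\sqrt k\to0$ uniformly. Thus $|\log(1+\sigma_k\xi_k)-\sigma_k\xi_k|\le\sigma_k^2\xi_k^2$ for large $k$. The remaining terms take finitely many values. ∎

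## B Proof of Theorem 3

In Sections B.1–B.3, the constants $c$ and $C$ depend only on $d,L,\kappa$. The *level-$i$ grid* is the union of the boundaries of the level-$i$ cubes.

### B.1 Configurations

The *halo* $R^*$ of a level-$k$ cube $R$ is the concentric cube made of $(8dL+1)^d$ level-$k$ cubes. A *configuration* at level $\ell$ is a tuple $(Q;R_1,\dots,R_L)$ of level-$\ell$ cubes with $Q\cap R_j^*=\emptyset$ for all $j$. The halos may meet each other. The *region* of the configuration is $Q\cup\bigcup_jR_j^*$.

A tuple $\phi=(\phi_j)$ is *admissible* if each $\phi_j$ is $L$-bi-Lipschitz on $Q$ and $\phi_j(c_Q)\in R_j$. A cube $P\subset Q$ of level $\ell+k$ has *depth* $k$. Let $R_j(P)$ be the cube of that level containing $\phi_j(c_P)$. We use three elementary properties.

**(H1) Nesting.** The halo $R_j(P)^*$ contains $\phi_j(P)$ and $B(\phi_j(c_P),L2^{-\ell-k})$. If $P'\subset P$, then $R_j(P')^*\subset R_j(P)^*$, because $4dL>L\sqrt d+1$. Hence $(P;R_1(P),\dots,R_L(P))$ is a configuration, for which the restricted maps are admissible. We call it the *subconfiguration* of $P$.

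**(H2) Bounded overlap.** A level-$(\ell+k)$ cube lies in $R_j(P)^*$ for at most $C$ cubes $P$ of depth $k$, because $\phi_j^{-1}$ is $L$-Lipschitz.

**(H3) Counting.** As $\phi$ varies, there are at most $\exp(C2^{kd})$ assignments $P\mapsto(R_j(P))_j$ at depth $k$. Indeed, list the cubes so that consecutive ones share a face. For each $j$, the first cube has at most $C2^{kd}$ possible targets, and each later one has at most $C$.

The *lead* of a depth-$k$ cube is the vector $S(P)\in\mathbb R^L$ with entries
$$S_j(P)=\min_{v\in R_j(P)^*}\ \sum_{\ell<i\le\ell+k}\big(\xi_i(c_P)-\xi_i(v)\big).$$
If $P'\subset P$ and $S^P(P')$ is the lead computed in the subconfiguration of $P$, then (H1) gives, entrywise,
$$S(P')\ge S(P)+S^P(P').\tag{4}$$

### B.2 Gaining a lead within boundedly many scales

**Lemma 2 (One round).** *There is $\beta\in(0,1/3]$, depending only on $d,L,\kappa$, with the following property. For all $p>0$ and $k_0\ge1$, there are an integer $T\ge k_0$ and a number $\Xi\ge1$ such that every configuration satisfies, with probability at least $1-p$:*

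1. *$|\xi_i|\le\Xi$ on its region, for $\ell<i\le\ell+T$.*
2. *For every admissible $\phi$ and every probability vector $\theta\in\mathbb R^L$, there is $k\in[k_0,T]$ such that $\theta\cdot S(P)\ge2$ for more than a fraction $\beta$ of the depth-$k$ cubes.*

*Proof.* Rescale so that $\ell=0$ and $Q=[0,1)^d$. We will fix an integer $g=g(d,L,\kappa)$, and then take $i_0>4g$ large in terms of $p$. Sums over levels start at $i_0+1$ unless stated otherwise.

In Steps 1–5, fix $j$ and write $\phi=\phi_j$. Keep the name $\xi_i$ for the field on $Q$, and write $\zeta_i$ for the field on $R_j^*$. These two fields are independent. Put
$$V=\sum_{i\le k}\xi_i,\qquad V_j=\sum_{i\le k}\zeta_i,\qquad I_{ii'}=\int_Q\xi_i\,(\zeta_{i'}\circ\phi).$$
Norms are Lebesgue norms, and $\mathsf E_i$ denotes averaging over level-$i$ cubes. The events that we discard do not depend on $\phi$.

*Step 1: Moments.* Up to a constant factor, each of $\|\xi_i\|_2^2$, $\|\xi_i\|_4^4$ and $\|\zeta_i\|_4^4$ is an average of at least $2^{(i-1)d}$ independent variables of bounded variance. By Chebyshev's inequality, outside an event of probability $C2^{-i_0d}$,
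$$\|\xi_i\|_2^2\ge\tfrac12,\qquad\|\xi_i\|_4+\|\zeta_i\|_4\le C\qquad\text{for all }i>i_0.$$
By Burkholder's inequality, $\|V\|_4+\|V_j\|_4\le C\sqrt k$ for every $k$.

*Step 2: The mean.* The image of Lebesgue measure under $\phi$ has a density $J\le L^d$. Put $\epsilon_i=\|\mathsf E_iJ-\mathsf E_{i-1}J\|_2$. By orthogonality, $\sum\epsilon_i^2\le C$. Since $\int_Q\zeta_i\circ\phi=\int(\mathsf E_iJ-\mathsf E_{i-1}J)\zeta_i$,
$$\Big|\int_QV_j\circ\phi\Big|\le C\sum_{i\le k}\epsilon_i.\tag{5}$$

*Step 3: Correlations with $i>i'+g$.* The function $\xi_i$ integrates to zero on every level-$(i-1)$ cube. The function $\zeta_{i'}\circ\phi$ is constant on such a cube unless its image meets the level-$i'$ grid. These exceptional cubes have total volume at most $C2^{i'-i}$. Hölder's inequality with exponents $4,4,2$ gives $|I_{ii'}|\le C2^{-(i-i')/2}$. These terms sum to at most $C2^{-g/2}k$.

*Step 4: Correlations with $i'>i+g$.* Let $\tilde\xi_i=\xi_i\circ\phi^{-1}$ on $\phi(Q)$, and let it be zero elsewhere. Then $I_{ii'}=\int J\tilde\xi_i\zeta_{i'}$.

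By invariance of domain, $\tilde\xi_i$ is locally constant away from the image of the level-$i$ grid of $\overline Q$. The level-$(i'-1)$ cubes meeting that image have total volume at most $C2^{i-i'}$. So replacing $\tilde\xi_i$ by $\mathsf E_{i'-1}\tilde\xi_i$ changes $I_{ii'}$ by at most $C2^{-(i'-i)/2}$.

After this replacement, the factor multiplying $J$ is a level-$i'$ martingale difference. The sum over $i<i'-g$ therefore has absolute value
$$\Big|\int(\mathsf E_{i'}J-\mathsf E_{i'-1}J)\ \mathsf E_{i'-1}\Big[\sum_{i<i'-g}\tilde\xi_i\Big]\,\zeta_{i'}\Big|\le C\sqrt k\,\epsilon_{i'},$$
by Hölder's inequality and Step 1. The total contribution is at most $C2^{-g/2}k+C\sqrt k\sum_{i\le k}\epsilon_i$.

*Step 5: Correlations with $|i-i'|\le g$.* Let $\Pi_i$ be the componentwise $L^2$ projection onto the functions $\prod_t\cos(\pi n_tu_t)$ with $0\le n_t<2^i$. Parseval's identity gives
$$\sum_{i\ge0}4^i\|\phi-\Pi_i\phi\|_2^2\le C\|D\phi\|_2^2\le C.$$
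Call $i$ *flat* for $\phi$ if $\|\phi-\Pi_{i-4g}\phi\|_2\le2^{-i-4g}$. At most $C2^{16g}$ levels are not flat. They contribute at most $Cg2^{16g}$ in total.

The admissible maps for which $i$ is flat contain a deterministic $L^2$-net of radius $4\cdot2^{-i-4g}$ and size at most $\exp(Cg2^{(i-4g)d})$. To see this, group the maps by their assignment at depth $i-4g$, using (H3). Within a group, the projections $\Pi_{i-4g}\phi$ lie in a ball of radius $C2^{4g-i}$ in dimension $d2^{(i-4g)d}$. Cover it by balls of radius $2^{-i-4g}$, and choose one map for each occupied ball.

For a fixed function $f$, write $\int\xi_if=\sum_P\xi_P\int_Pf$ and group siblings together. Since $\sum_P(\int_Pf)^2\le2^{-id}\|f\|_2^2$,
$$\mathbb P\Big(\Big|\int\xi_if\Big|>t\|f\|_2\Big)\le2\exp(-ct^22^{id}).$$
Condition on $\zeta$, and apply this to $f=\zeta_{i'}\circ\psi$ for every $\psi$ in the net, with $t=C\sqrt g\,2^{-2gd}$ and $C$ large. Outside an event of probability at most $Cg\sum_{i>i_0}\exp(-2^{(i-4g)d})$, all these integrals are at most $C2^{-g/2}$ in absolute value.

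Now let $i$ be flat for $\phi$, and let $\psi$ be the nearest element of the net. The functions $\zeta_{i'}\circ\phi$ and $\zeta_{i'}\circ\psi$ can differ only where $|\phi-\psi|>2^{-i-2g}$, or where $\phi$ is within $2^{-i-2g}$ of the level-$i'$ grid. These sets have volumes at most $16\cdot2^{-4g}$ and $C2^{-g}$. Hölder's inequality gives $|I_{ii'}|\le C2^{-g/2}$.

Combining Steps 3–5,
$$\Big|\int_QV\,(V_j\circ\phi)\Big|\le Cg2^{-g/2}k+Cg2^{16g}+C\sqrt k\sum_{i\le k}\epsilon_i.\tag{6}$$
Fix $g$ so that the first term is at most $k/32$. Fix $i_0$ so that the discarded events, over all $j$, have probability at most $p/3$. Then fix $\Xi_0$ so that, with probability at least $1-p/3$, all variables of levels $1,\dots,i_0$ in the region are bounded by $\Xi_0$.

*Step 6: Choosing the scale.* Let $\bar\epsilon_i$ be the sum of the $\epsilon_i$ over the $L$ maps, so that $\sum\bar\epsilon_i^2\le C$. Given $\delta_0>0$ and $k_1$, Hardy's inequality and the divergence of $\sum1/k$ provide a $T$, independent of $\phi$, such that
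$$\sum_{i\le k}\bar\epsilon_i\le\delta_0\sqrt k\quad\text{for some }k\in[k_1,T].$$
For this $k$, put $H=V-\sum_j\theta_jV_j\circ\phi_j$. We have $\int V=0$ and $\|V\|_2^2\ge(k-i_0)/2$. For $\delta_0$ small and $k_1$ large, (5) and (6) give
$$\|H\|_2^2\ge k/4,\qquad\|H\|_4\le C\sqrt k,\qquad\Big|\int H\Big|\le C\delta_0\sqrt k.$$
By interpolation, $\|H\|_1\ge\|H\|_2^3/\|H\|_4^2\ge8c\sqrt k$. Fix $\delta_0=\delta_0(d,L,\kappa)$ so small that also $\int H_+\ge2c\sqrt k$. The Cauchy–Schwarz inequality then gives
$$|\{H\ge c\sqrt k\}|\ge3\beta,$$
where $\beta>0$ depends only on $d,L,\kappa$.

*Step 7: From points to halos.* For $u$ in a depth-$k$ cube $P$, let $\omega(u)$ be the sum, over $j$ and $i_0<i\le k$, of the oscillation of the level-$i$ field on $R_j(P)^*$. By (H2) and Step 1, each term has $L^2$ norm at most $C$. It vanishes unless the halo meets the level-$i$ grid, which happens on a set of volume at most $C2^{i-k}$. Hence $\int\omega\le C$, and $\omega\le C/\beta$ outside a set of volume $\beta$.

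For $u\in P$,
$$\theta\cdot S(P)\ge H(u)-\omega(u)-2i_0\Xi_0.$$
If $k_1\ge k_0$ is large enough, the right side is at least 2 on a set of volume at least $2\beta$. This proves part 2. Finally, choose $\Xi$ so that part 1 fails with probability at most $p/3$. ∎

### B.3 From one round to linear growth

**Lemma 3 (Few failures).** *There is $p=p(d,L,\kappa)\in(0,1)$ with the following property. Suppose that each configuration has a failure event of probability at most $p$, determined by the variables of finer levels in its region. Fix a configuration and $k\ge1$. With probability at least $1-\exp(-2^{kd})$, for every admissible $\phi$, at most a fraction $\beta$ of the depth-$k$ subconfigurations fail.*

*Proof.* Fix an assignment. By (H1) and (H2), the region of each subconfiguration meets at most $C$ others. If more than $\beta2^{kd}$ fail, then at least $c\beta2^{kd}$ with pairwise disjoint regions fail. Those failures are independent. Summing over assignments and subsets, (H3) bounds the probability by
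$$\exp(C2^{kd})\ 2^{2^{kd}}\ p^{c\beta2^{kd}}.$$
This is at most $\exp(-2^{kd})$ for small $p$. ∎

Fix this $p$, and choose $k_0$ with $\sum_{k\ge k_0}\exp(-2^{kd})\le p/2$. Take $T$ and $\Xi$ from Lemma 2 with $p/2$ and $k_0$. These choices are not circular, because $\beta$ does not depend on $p$.

Put $\eta=(2T\Xi)^{-2}$, and define the soft minimum
$$\Psi(y)=-\eta^{-1}\log\sum_je^{-\eta y_j}.$$
It is nondecreasing in each entry, 1-Lipschitz in the maximum norm, and at most $\min_jy_j$. Its gradient is a probability vector. Hoeffding's lemma gives
$$\Psi(y+s)\ge\Psi(y)+\nabla\Psi(y)\cdot s-\tfrac12\qquad\text{if }\|s\|_\infty\le2T\Xi.\tag{7}$$

Call a configuration *$t$-winning* if, for every admissible $\phi$ and every $y\in\mathbb R^L$, there are cubes $Q=P_0\supset\dots\supset P_t$, with $P_k$ of depth $k$, such that
$$\Psi(y+S(P_k))\ge\Psi(y)+k/T-2T\Xi-1\qquad(0\le k\le t).\tag{8}$$
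Only finitely many assignments occur, so this is a closed condition on finitely many variables of finer levels in the region. Call the configuration *winning* if it is $t$-winning for all $t$.

**Lemma 4 (Linear growth).** *Every configuration is winning with probability at least $1-p$.*

*Proof.* The events decrease with $t$, so it suffices to prove the bound for each $t$. We use induction, simultaneously over all configurations. Part 1 of Lemma 2 implies (8) for every cube of depth at most $T$. This settles $t\le T$.

Let $t>T$. For each $k\in[k_0,T]$, apply Lemma 3 with failure meaning "not $(t-k)$-winning". With probability at least $1-p$, all these conclusions and those of Lemma 2 hold.

Given $\phi$ and $y$, use Lemma 2 with $\theta=\nabla\Psi(y)$. For some $k\in[k_0,T]$, there is then a depth-$k$ cube $P$ with $\theta\cdot S(P)\ge2$ whose subconfiguration is $(t-k)$-winning. By (7),
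$$\Psi(y+S(P))\ge\Psi(y)+1\ge\Psi(y)+k/T.$$
Follow the ancestors of $P$ down to $P$. Then follow the chain that its subconfiguration provides for the vector $y+S(P)$. By (4) and the monotonicity of $\Psi$, the combined chain satisfies (8). ∎

### B.4 Completion of the proof

From here on, constants may also depend on the realization of the cascade.

A map whose image is at distance more than 1 from $[0,1]^d$ contributes nothing to (3) once $\ell$ is large. Discard such maps. The remaining images and their halos lie in a fixed finite union $\Omega$ of unit cubes.

Put $\ell'=\ell+\lceil2\log_2\ell\rceil$ and $\Sigma=\Sigma(\ell,N)$. There are at most $e^{C\ell}$ level-$\ell$ configurations in $\Omega$, and the exceptional probability in Lemma 3 at depth $\ell'-\ell$ is at most $e^{-\ell^2}$. By Lemma 4 and Borel–Cantelli, the following holds almost surely for all large $\ell$. For every such configuration and all admissible maps, at least two thirds of the level-$\ell'$ subconfigurations are winning.

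For a level-$\ell'$ cube $Q'\subset[0,1)^d$, define
$$\Gamma(Q')=|W_{\ell'}(c_{Q'})|+\sum_j\max_{R_j(Q')^*}|W_{\ell'}|.$$
By (H2) and Lemma 1, the average of $\Gamma$ is at most $C$. Call a level-$\ell$ cube *exceptional* if the average of $\Gamma$ over its subcubes exceeds $\Sigma/(4T)$. The exceptional cubes have total volume at most $C/\Sigma$.

Let $Q$ be any other level-$\ell$ cube. If the sum in (3) is empty, there is nothing to prove. Otherwise, for $C$ large, the maps in that sum are admissible for a configuration with source $Q$, after repeating some of them to obtain $L$ maps. At least half of the cubes $Q'\subset Q$ have $\Gamma(Q')\le\Sigma/(2T)$. One of these is winning.

Apply (8) to it with $y=0$, and let $P$ be the level-$N$ cube of the chain. By (H1), for each of these maps and all $v\in R_j(P)^*$,
$$\sum_{\ell'<i\le k}\big(\xi_i(c_P)-\xi_i(v)\big)\ge\frac{k-\ell'}{T}-C\qquad(\ell'\le k\le N).$$
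The amplitudes are nonincreasing, so summation by parts gives
$$W_N(c_P)-W_N(v)\ge\frac{\Sigma}{T}-C\sigma_1-\Gamma(Q')\ge\frac{\Sigma}{2T}-C.$$
By Lemma 1, $\mu(R_j(P)^*)\le Ce^{-\Sigma/(2T)}\mu(P)$. The ball in (3) lies in $R_j(P)^*$, so (3) follows once $\Sigma$ exceeds a constant. For smaller $\Sigma$, the volume bound $C/\Sigma$ allows every cube to be exceptional. ∎

## C Proofs of the remaining results

### C.1 Fitting mechanisms contain the true profiles

Fix a cascade satisfying Lemma 1 and Theorem 3, and an $L$-regular model with mechanism $F$. Say that an $L$-regular mechanism $G$ with $K'$ groups *fits at level $N$ with constant $C_0$* if, for every level-$N$ cube $D\subset[0,1)^q$, there are $b$ and $z'\in[0,1]^q$ such that
$$|G_b(z')-F_1(c_D)|\le C_02^{-N},\qquad\lambda(D)\le C_0\,\nu\big(B(G_{b'}(z'),C_02^{-N})\big)\quad\text{for all }b'.\tag{9}$$

**Lemma 5 (Fitting implies matching).** *There is $C$, depending only on the cascade, $q$, $L$ and $C_0$, with the following property. Suppose that $G$ fits at level $N$, that $\ell\ge C$, and that*
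$$v:=C/\Sigma(\ell,N)+C2^{-\ell/L}<1.$$
*Then $K'\le K$. If $K'=K$, then $\operatorname{miss}_{C2^{-\ell}}(F,G)\le v$.*

*Proof.* The maps $F_a^{-1}G_{b'}G_b^{-1}F_1$ are $L^4$-bi-Lipschitz and preserve $x$. Fix $x\in[0,1)^{d_X}$, and let $\phi_{bb'a}$ be their actions on $u$.

Given a level-$N$ cube $P\subset[0,1)^d$, let $D$ be its product with the level-$N$ cube containing $x$. Take $b$ and $z'$ from (9). The preimage under $F_a$ of the ball in (9) lies within $C2^{-N}$ of $(x,\phi_{bb'a}(c_P))$. Since $\nu\le L\sum_a(F_a)_\#\lambda$, dividing by $2^{-Nd_X}$ gives
$$\mu(P)\le C\sum_a\mu\big(B(\phi_{bb'a}(c_P),C2^{-N})\big)\qquad\text{for every }b'.\tag{10}$$

Apply Theorem 3, with a larger value of $L$ and with repetitions, to all the maps $\phi_{bb'a}$. Let $Q$ be a non-exceptional cube, let $P\subset Q$ satisfy (3), and take $b$ and $z'$ for this $P$.

Comparing (3) with (10), for each $b'$ there must be an index $a=\iota(b')$ that is omitted from the sum in (3). That is, $|\phi_{bb'a}(c_Q)-c_Q|\le C2^{-\ell}$. Consequently, for every $z\in\{x\}\times Q$,
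$$|z'-G_b^{-1}F_1(z)|\le C2^{-\ell},\qquad|G_{b'}(z')-F_{\iota(b')}(z)|\le C2^{-\ell}\quad\text{for all }b'.\tag{11}$$

Suppose that $\iota$ is not injective. Then the point $G_b^{-1}F_1(z)$ lies within $C2^{-\ell}$ of $[0,1]^q$, and two components of $G$ differ there by at most $C2^{-\ell}$. By the assumption of distinct groups, the set of such $z$, over all $b$, has volume at most $C2^{-\ell/L}$.

The set of $z$ for which (11) holds with some $b$, some $z'\in[0,1]^q$ and some injective $\iota$ is closed. By Fubini's theorem, it has volume at least $1-v>0$. Hence $K'\le K$. If $K'=K$, then $\iota$ is a bijection, and (11) is the required matching. ∎

We also use the following observation. If $\operatorname{miss}_\varepsilon(G,G')\le v<1$, then
$$\operatorname{dist}(O_G(z),\mathcal O(G'))\le\varepsilon+L\sqrt q\,v^{1/q}\qquad\text{for all }z\in[0,1]^q.\tag{12}$$
Indeed, every subcube of volume greater than $v$ contains a point that is not missed, and $O_G$ is $L$-Lipschitz.

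### C.2 Proof of Theorem 1

(1) Take $L$ large enough for both models, and let $\lambda'$ be the reference measure of the second. For a level-$N$ cube $D$,
$$0<\lambda(D)\le L\,\nu(F_1D)\le L^2\sum_b\lambda'(G_b^{-1}F_1D).$$
Choose the $b$ with the largest term. Put $E=G_b^{-1}F_1D$, and pick $z'\in E\cap[0,1]^q$. For every $b'$, we have $\nu(G_{b'}E)\ge\lambda'(E)/L\ge\lambda(D)/L^4$, and $G_{b'}E$ has diameter at most $L^3\sqrt q\,2^{-N}$. So $G$ fits at every level, with one constant.

Since $\Sigma(\ell,N)\to\infty$ as $N\to\infty$, Lemma 5 gives $K'\le K$. If $K'=K$, let $N\to\infty$ and then $\ell\to\infty$ in Lemma 5 and (12). Every profile of $F$ is then at distance zero from the compact set $\mathcal O(G)$.

(2) By Lemma 1, $\rho$ is bounded above and below. Choose an interior point $z_0$ at which the $F_a$ are pairwise distinct. Let $\Theta$ be a smooth diffeomorphism that preserves $x$ and equals the identity outside a small ball around $z_0$. Regard $\rho$ as a function of $z$, and replace $F_1$ and $w_1$ by
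$$G_1=F_1\circ\Theta,\qquad w_1'=\frac{(w_1\rho)\circ\Theta\ |\det D\Theta|}{\rho}.$$
Keep the other groups unchanged. The law of $(X,A,M)$ does not change. The new model is regular if the ball is small, because the groups remain separated on it.

At most $K$ profiles of $F$ contain $F_2(z_0)$, whereas $G_1(z_0)$ can take infinitely many values as $\Theta$ varies. So $O_G(z_0)\notin\mathcal O(F)$ for a suitable $\Theta$. ∎

### C.3 Proof of Theorem 2

(1) Let $N$ be the least integer with $L\sqrt q\,2^{-N}\le r$. Let $\mathcal E_n$ be the event that, for every $a$ and every level-$N$ cube $D\subset[0,1)^q$,
$$\frac{n\lambda(D)}{2L}\le\#\{i:A_i=a,\ (X_i,U_i)\in D\}\le2Ln\lambda(D).$$
By Lemma 1, $n\lambda(D)\ge n^{1-\gamma-o(1)}$ uniformly in $D$. There are $O(n)$ cubes, so the Chernoff bound gives $\mathbb P(\mathcal E_n)\to1$ uniformly over the models. We work on $\mathcal E_n$.

*The true mechanism is accepted.* Some group $a$ supplies at least a fraction $1/L$ of the sample points in $B(Z_i,r)$. Let $z'$ be the value of $(X,U)$ for one of them. Then $|F_a(z')-Z_i|\le r$, and all of them have $(X,U)\in B(z',2Lr)$.

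The level-$N$ cubes meeting this ball lie in $B(z',3Lr)$. In their union, every group $b$ has at least $1/(4L^2)$ times as many sample points as group $a$. Those points are observed in $B(F_b(z'),3L^2r)$. This gives (1).

*Every accepted mechanism fits at level $N$.* Each cube $D$ contains a sample point $i$ of group 1, and $F_1(D)\subset B(Z_i,r)$. Hence $\hat\nu(B(Z_i,r))\ge\lambda(D)/(2L)$. Summing over the groups and cubes whose images meet a given ball also yields
$$\hat\nu\big(B(y,\Lambda r)\big)\le2L^2\,\nu\big(B(y,(\Lambda+1)r)\big).$$
So (1) implies (9), with $C_0$ depending only on $L$ and $q$.

*Conclusion.* Take $\ell=\lceil(1+\delta/2)\log_2(1/\varepsilon_n)\rceil$. For large $n$, we have $C2^{-\ell}\le\varepsilon_n$, and $\Sigma(\ell,N)\to\infty$ by (2). Lemma 5 gives $\hat K=K$, so $F\in\mathcal G$. It also gives
$$\sup_{G\in\mathcal G}\operatorname{miss}_{\varepsilon_n}(F,G)\le v_n'\to0.$$
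By the choice of $\hat G$, we get $\operatorname{miss}_{\varepsilon_n}(\hat G,F)\le\hat v\le v_n'+1/n=:v_n$. The Hausdorff bound follows from (12) in both directions.

(2) Let $k$ be the least integer with $2^{kq}\ge2n$, and let $e$ be the last coordinate vector. Give each level-$k$ cube $D\subset[0,1)^q$ an independent variable $t_D$, uniform on $[-1,1]$. Take $w_1=w_2=1/2$, $F_1=\mathrm{id}$ and
$$F_2(z)=z+3e+\tfrac12\sum_Dt_D\,\mathbf 1_D(z)\operatorname{dist}(z,\partial D)\,e.$$
The last term is $\frac12$-Lipschitz, so the model is 2-regular.

The cubes without a sample point have total volume at least $1/2$. For $z$ in such a cube $D$, and given the data, $F_2(z)$ is uniform on a segment of length $\operatorname{dist}(z,\partial D)$.

If $O_F(z)$ is within $\varepsilon_n'$ of $\mathcal O(\tilde G)$, then $F_2(z)$ is within $(L^2+1)\varepsilon'_n$ of $\tilde G_2\tilde G_1^{-1}(z)$ or of $\tilde G_1\tilde G_2^{-1}(z)$. This has conditional probability at most
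$$\min\Big\{1,\ \frac{4(L^2+1)\varepsilon_n'}{\operatorname{dist}(z,\partial D)}\Big\}.$$
The integral of this bound over $z$ tends to zero, because $\varepsilon_n'=o(2^{-k})$. So the expected missed volume, averaged over the $t_D$, is at least $1/2-o(1)$. ∎

### C.4 Proof of Corollary 1

Work on the event of Theorem 2(1). By (12), every profile of $\hat G$ is within $\hat\varepsilon$ of a true profile. Hence every $h\in\mathcal H$ with $\mathcal R(h,F)\le\tau$ is feasible in Step 2.

The class $\mathcal H$ is totally bounded on the compact support of $\nu$, so empirical risks converge uniformly over $\mathcal H$. This proves the risk bound.

Finally, the Hausdorff bound of Theorem 2 gives
$$\mathcal R(\hat h,F)\le\tau+2L\hat\varepsilon+2L\big(\varepsilon_n+L\sqrt q\,v_n^{1/q}\big)=\tau+o(1).\qquad∎$$
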